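# A Short Analysis of Robust Recursive Grouping for Latent Trees with Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of Gaussian latent trees from vector samples with arbitrary corruptions. First, we give a short proof of the sample complexity theorem of Zhang and Tan (2021) for Robust Recursive Grouping (RRG). The error of each distance computed by RRG splits into a bounded pairwise term and one offset per node, and the offsets of the children cancel when their parent is created. Errors therefore never accumulate, which also removes from the theorem a factor exponential in the number of iterations. Second, we deduce the corresponding result for the Chow-Liu version of the algorithm. Finally, we derive a stronger form of their impossibility result from a single family of trees.

## 1 Introduction

A latent tree model explains the dependence among observed variables through a tree in which some nodes are hidden. Many algorithms recover this tree from distances that add along its paths. Neighbor Joining (NJ) [1] does so for binary trees. Recursive Grouping (RG) and Chow-Liu Recursive Grouping, due to Choi et al. [2], allow general degrees and observed internal nodes. Huang et al. [3] introduced an additive distance for vector variables.

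Zhang and Tan [4] combined these algorithms with the truncated inner product [5] to withstand arbitrary corruptions. Their main theorem [4, Theorem 1] bounds the sample complexity of RRG. Its proof, the only one we know of, propagates tail bounds through the layers of the tree, counts four kinds of mistakes in each layer, and sums over the layers. The resulting bound contains the factor $(9/2)^{2L_{\rm R}}$, where $L_{\rm R}$ is the number of iterations. They leave the improvement of this factor as future work.

Our approach follows Atteson's analysis of NJ [6]: fix the event that all input distances are accurate, and then argue deterministically. Devroye, Lugosi and Zwiernik [7, Section 6] treat a different latent tree algorithm in this way, with an error bound that grows linearly in the number of rounds. We also draw on a familiar property of NJ, namely that adding a constant to all distances from one node does not affect which pair is selected (see [8, 9]).

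Firstly, we show that RG succeeds whenever its input errors are smaller than one twelfth of the shortest edge, however many iterations it takes. Together with one concentration bound, this proves [4, Theorem 1] for the same algorithm, without the exponential factor and without a degree bound. The complete proof is in Appendices A and B and uses no lemma from [4].

Secondly, a cut argument extends the result to Robust Chow-Liu Recursive Grouping (RCLRG), which gives [4, Theorem 4].

Finally, we prove a lower bound that implies [4, Theorem 5]. We do not revisit the bounds of [4] for NJ and its spectral variant, which rest on existing guarantees for those algorithms.

**Notation.** Nodes are denoted by $i,j,k,\dots$, and $\mathbf x_i$ is the random vector at node $i$. We write $\operatorname{avg}$ for the uniform average over a finite set. The symbol $C_K$ denotes a constant that depends only on $K$ and may change between statements.

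## 2 Preliminaries and problem statement

Consider a centered Gaussian model that is Markov on a tree $\mathbb T$, and put $\Sigma_{ij}=\mathbb E[\mathbf x_i\mathbf x_j^\top]$. The set $\mathcal V_{\rm obs}$ of observed nodes has size $p\ge3$. The task is to recover $\mathbb T$ up to the names of its hidden nodes.

### 2.1 Corruption model

We draw $n=n_1+n_2$ independent samples of the observed vectors and arrange them as the rows of a matrix. An adversary who sees this matrix then changes at most $n_1/2$ entries of each column. Any two columns are thus both intact in at least $n_2$ rows.

### 2.2 Information distance

For vectors of equal dimension, the information distance [3] is

$$d(i,j)=-\log|\det\Sigma_{ij}|+\tfrac12\log\det\Sigma_{ii}+\tfrac12\log\det\Sigma_{jj}.\tag{1}$$

If $j$ lies on the path from $i$ to $k$, conditional independence gives $\Sigma_{ik}=\Sigma_{ij}\Sigma_{jj}^{-1}\Sigma_{jk}$. Taking determinants yields $d(i,k)=d(i,j)+d(j,k)$.

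### 2.3 Assumptions on the tree and the distribution

As in [4], every hidden node has degree at least three, and the following hold.

1. Every $\mathbf x_i$ has dimension $l$.
2. All singular values of all blocks $\Sigma_{ij}$, including those with $i=j$, are at least $\gamma>0$.
3. Each $\Sigma_{ii}$ has determinant at least $\delta_{\min}$ and diagonal entries at most $\sigma^2$.
4. All degrees are at most $d_{\max}$.
5. For $i\ne j$, we have $0<\rho_{\min}\le d(i,j)\le\rho_{\max}$.

Our $l,\gamma,\sigma$ are $l_{\max},\gamma_{\min},\sigma_{\max}$ in [4]. We never use Assumption 4.

Zhang and Tan eliminate $\gamma$ from their bounds by means of the relation [4, Eq. (6)]

$$\gamma\, e^{\rho_{\max}/l}\ge\delta_{\min}^{1/l}.\tag{2}$$

We use (2) only to translate our bounds into their parameters. It can always be arranged by enlarging $\rho_{\max}$. It must, however, be read as a hypothesis of their theorem: Appendix E shows that no algorithm attains their bound without it.

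## 3 Analysis of the robust learning algorithms

### 3.1 Robust estimation of information distances

Given two columns of the corrupted matrix, form their $n$ entrywise products and average the $n_2$ products of smallest absolute value, breaking ties by row index. This is the normalized truncated inner product [5]. It estimates each entry of each observed block $\Sigma_{ij}$, and substitution in (1) defines $\hat d$.

**Proposition 1.** *Let $K\ge0$, $0<\Delta\le l$ and $0<\eta<1$. Suppose that*

$$n_2\ge C_K\frac{l^4\sigma^4}{\gamma^2\Delta^2}\log\frac{pl}{\eta}\qquad\text{and}\qquad n_1\le K\frac{\sqrt{n_2}}{\log n_2}.\tag{3}$$

*Then, with probability at least $1-\eta$, whatever the adversary does,*

$$|\hat d(i,j)-d(i,j)|\le\Delta\quad\text{for all distinct }i,j\in\mathcal V_{\rm obs}.\tag{4}$$

This is the only probabilistic step in our upper bounds.

### 3.2 Robust Recursive Grouping

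RG maintains an active set $\Gamma$, initially $\mathcal V_{\rm obs}$. We use the threshold $\varepsilon=\rho_{\min}/2$ chosen in [4]. Put $\Phi_{ijk}=d(i,k)-d(j,k)$, and define $\hat\Phi_{ijk}$ from $\hat d$ in the same way. While $|\Gamma|\ge3$, RG performs the following steps.

**Test.** Distinct $i,j\in\Gamma$ are *related* if $|\hat\Phi_{ijk}-\hat\Phi_{ijk'}|<\varepsilon$ for all $k,k'\in\Gamma\setminus\{i,j\}$. If in addition $|\hat\Phi_{ijk}-\hat d(i,j)|<\varepsilon$ for all such $k$, then $j$ is the *parent* of $i$.

**Group.** A *family* is a class of two or more related nodes. If a family contains a parent, its other members are joined to that parent and retired from $\Gamma$. Otherwise all its members are joined to a new active node $h$ and retired, and the family is denoted by $\mathcal C(h)$.

**Update.** For new nodes $h\neq h'$ and each surviving old node $v$, set

$$\hat d(i,h)=\operatorname*{avg}_{j\in\mathcal C(h)\setminus\{i\}}\ \operatorname*{avg}_{k\in\mathcal K_{ij}}\ \tfrac12\big(\hat d(i,j)+\hat\Phi_{ijk}\big)\qquad(i\in\mathcal C(h)),\tag{5}$$

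$$\hat d(h,v)=\operatorname*{avg}_{i\in\mathcal C(h)}\big(\hat d(i,v)-\hat d(i,h)\big),\tag{6}$$

$$\hat d(h,h')=\operatorname*{avg}_{i\in\mathcal C(h),\,j\in\mathcal C(h')}\big(\hat d(i,j)-\hat d(i,h)-\hat d(j,h')\big).\tag{7}$$

If two active nodes remain at the end, they are joined. RRG is RG applied to the estimates of Section 3.1.

In [4], the witness sets $\mathcal K_{ij}$ are selected by a distance cutoff. We allow any nonempty subsets of $\Gamma\setminus\{i,j\}$, which may depend on the data. Also, [4] writes (7) in place of (6) when $v$ is an old hidden node. The value is the same, because (7) is (6) applied once in each argument, and expansions in the two arguments commute.

We first record the sibling test of Choi et al. [2, Lemma 4], together with its margin, which is also used in [4, 7].

**Lemma 2.** *Consider a tree with edge lengths at least $\rho_{\min}$ and path metric $d$. Let $\Gamma$ be a set of at least three nodes that contains every node of degree at most two. Fix distinct $i,j\in\Gamma$, and let $k,k'$ range over $\Gamma\setminus\{i,j\}$.*

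*(a) Each of $|\Phi_{ijk}-\Phi_{ijk'}|$ and $|\Phi_{ijk}-d(i,j)|$ is either zero or at least $2\rho_{\min}$.*

*(b) $\Phi_{ijk}$ is constant in $k$ if and only if the path from $i$ to $j$ contains exactly one non-leaf node. The constant equals $d(i,j)$ if and only if that node is $j$.*

The next proposition is the core of the paper.

**Proposition 3.** *Let $\mathbb T$ have edge lengths at least $\rho_{\min}$, and let its hidden nodes have degree at least three. If (4) holds with $\Delta<\rho_{\min}/12$, then RG outputs $\mathbb T$. Throughout the run, every distance between active nodes has error at most $4\Delta$.*

Propositions 1 and 3, with $\Delta=\min\{\rho_{\min},l\}/13$, give the main theorem.

**Theorem 1.** *RRG outputs $\mathbb T$ with probability at least $1-\eta$ provided that*

$$n_2\ge C_K\frac{l^4\sigma^4}{\gamma^2\min\{\rho_{\min},l\}^2}\log\frac{pl}{\eta}\qquad\text{and}\qquad n_1\le K\frac{\sqrt{n_2}}{\log n_2}.\tag{8}$$

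To compare this with [4], put

$$\kappa=\max\{\sigma^2,\rho_{\min}\},\qquad A=\frac{l^4e^{2\rho_{\max}/l}\kappa^2}{\delta_{\min}^{2/l}\rho_{\min}^2}.$$

**Corollary 1.** *Under (2), RRG outputs $\mathbb T$ with probability at least $1-\eta$ provided that*

$$n_2=\tilde\Omega\Big(A\log\frac p\eta\Big)\qquad\text{and}\qquad n_1=O\Big(\frac{\sqrt{n_2}}{\log n_2}\Big),$$

*where the tilde hides only powers of $\log A$.*

Theorem 1 of [4] draws the same conclusion from $n_2=\tilde\Omega\big(A\,(9/2)^{2L_{\rm R}}\log(p^3/\eta)\big)$ and the same condition on $n_1$. It therefore follows from Corollary 1.

### 3.3 Robust Chow-Liu Recursive Grouping

RCLRG first computes a minimum spanning tree $\hat M$ of $\mathcal V_{\rm obs}$ under $\hat d$. For each internal node $v$ of $\hat M$, it runs RG on $v$ and its neighbors in $\hat M$. As in the analysis of [4], each call starts from distances between observed nodes. The node $v$ is then replaced by the output with those neighbors deleted. For each neighbor $u$, the $v$-end of the edge $(v,u)$ moves to the node adjacent to $u$ in the output.

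For an internal node of $\mathbb T$, consider the gap between its smallest and second smallest distances to observed nodes, counting the node itself if it is observed. Following [4], let $\Delta_{\rm MST}$ be the least such gap, and suppose that it is positive.

**Proposition 4.** *If (4) holds with $\Delta<\min\{\rho_{\min}/12,\ \Delta_{\rm MST}/2\}$, then RCLRG outputs $\mathbb T$.*

Combining this with Proposition 1 gives the following.

**Theorem 2.** *RCLRG outputs $\mathbb T$ with probability at least $1-\eta$ if (8) holds with $\min\{\rho_{\min},\Delta_{\rm MST},l\}$ in place of $\min\{\rho_{\min},l\}$.*

Under (2), the calculation behind Corollary 1 shows that

$$n_2=\tilde\Omega\Big(A\max\Big\{1,\frac{\rho_{\min}^2}{\Delta_{\rm MST}^2}\Big\}\log\frac p\eta\Big)$$

suffices. This is [4, Theorem 4] with $1$ in place of $(9/2)^{2L_{\rm C}}$, where $L_{\rm C}$ is the largest number of iterations in a call to RG.

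### 3.4 Comparison with the earlier analysis

| Step | Proof in [4] | This proof |
|---|---|---|
| Distances to hidden nodes | A tail bound for each layer | One invariant with fixed constants |
| Correctness of the tests | Four kinds of events, counted in each layer | Error $6\Delta$ against margin $2\rho_{\min}$ |
| Combining the layers | Bounds on active sets and a sum over layers | Not needed |
| Tolerated corruptions | A separate asymptotic comparison | Read off from $\binom n{n_1}\le(n_2+1)^{n_1}$ |
| Cost of the iterations | $(9/2)^{2L_{\rm R}}$ | None |

The depth of the tree still affects our bounds through $\gamma$, or through $\rho_{\max}$. The next section shows that the exponential dependence on $\rho_{\max}$ is necessary in the worst case.

## 4 Impossibility result

As in [4], let $\mathcal T(p,\rho_{\max},l)$ be the class of Gaussian latent tree models with $p$ observed nodes and hidden degrees at least three that satisfy Assumptions 1 and 5.

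**Theorem 3.** *Let $p\ge4$ and $0<r\le\rho_{\max}/3$. Suppose that a decoder, given $n$ clean samples, errs with probability at most $\eta$ on every model in $\mathcal T(p,\rho_{\max},l)$ whose edges have length at least $r$. Then*

$$n\ge\frac2l\Big(e^{2(\rho_{\max}-2r)/l}-1\Big)\Big((1-\eta)\log(p-1)-\log2\Big).$$

Fix $l$ and $\eta$, and let $p,\rho_{\max}\to\infty$. The choice $r=\rho_{\max}/3$ gives $n=\Omega\big((1-\eta)e^{2\rho_{\max}/(3l)}\log p\big)$. This dominates both bounds in [4, Theorem 5], which are

$$\Omega\big((1-\eta)e^{\rho_{\max}/(l\lfloor\log_3p\rfloor)}\log p\big)\qquad\text{and}\qquad\Omega\big((1-\eta)e^{2\rho_{\max}/(3l)}\big).$$

Keeping $r$ fixed instead gives $n=\Omega(e^{2\rho_{\max}/l}\log p)$. The models in the proof have $\sigma=1$, $\rho_{\min}=r$ and $\gamma=e^{-\rho_{\max}/l}$. For these parameters, Theorem 1 matches the lower bound up to a factor independent of $p$ and $\rho_{\max}$.

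## 5 Conclusions and future works

The updates of recursive grouping do not amplify errors. Its sample complexity is therefore controlled by the cost of estimating the observed distances to within a constant fraction of the shortest edge. Two questions remain. The constant $1/12$ has not been optimized. Also, RCLRG outperforms RRG on hidden Markov models in the experiments of [4], and explaining this seems to require an analysis that asks for accuracy only at short distances.

## A Proofs of results in Section 3.1

We use Bernstein's inequality [10, Proposition 5.16] in the following form. If $y_1,\dots,y_m$ are i.i.d., $\mathbb Ee^{|y_1|/B}\le2$ and $0<u\le m$, then their average is within $C_0B\sqrt{u/m}$ of $\mathbb Ey_1$ with probability at least $1-2e^{-u}$. Here $C_0$ is an absolute constant.

The exchange argument below comes from [5] and is also used in [4]. The union bound over small sets of samples is standard in robust statistics; see, for example, [11].

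**Proof of Proposition 1.** Put $u=\log(3p^2l^2/\eta)$, so that $3\le u\le3\log(pl/\eta)$. Since $\gamma\le\sigma^2$ and $\Delta\le l$, condition (3) gives $n_2\ge u$ once $C_K\ge3$.

Fix two columns, possibly equal. Let $y_t$ and $q_t$ be their products in row $t$ before and after corruption, and put

$$W=\max_{|S|=n_1}\sum_{t\in S}|y_t|.$$

Let $\Upsilon$ be the set of $n_2$ retained rows, and let $G$ be a set of $n_2$ intact rows. The sets $\Upsilon\setminus G$ and $G\setminus\Upsilon$ have the same size, which is at most $n_1$. Since the smallest products are retained,

$$\sum_{\Upsilon\setminus G}|q_t|\le\sum_{G\setminus\Upsilon}|y_t|\le W.$$

Thus $\sum_\Upsilon q_t$ is within $2W$ of $\sum_Gy_t$. Passing from $G$ to the first $n_2$ rows exchanges at most $n_1$ terms, so

$$\Big|\sum_{t\in\Upsilon}q_t-\sum_{t\le n_2}y_t\Big|\le4W.\tag{9}$$

Each $y_t$ is a product $ab$ of centered Gaussians with variances at most $\sigma^2$. By $|ab|\le(a^2+b^2)/2$ and convexity, $\mathbb Ee^{|y_t|/(4\sigma^2)}\le\sqrt2$. Summing over $S$ gives

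$$\mathbb Ee^{W/(4\sigma^2)}\le\binom n{n_1}2^{n_1/2}\le\big(\sqrt2\,(n_2+1)\big)^{n_1}\le n_2^{2n_1}\le e^{2K\sqrt{n_2}}.$$

By Markov's inequality, $W\le4\sigma^2(2K\sqrt{n_2}+u)$ except with probability $e^{-u}$. Apply Bernstein's inequality to the second sum in (9), and take a union bound over the $p^2l^2$ pairs of columns. With probability at least $1-\eta$, every covariance entry has error at most

$$(32K+16+4C_0)\,\sigma^2\sqrt{u/n_2}\le\frac{\gamma\Delta}{4l^2},$$

where the last step uses (3) with $C_K$ large enough.

Each block then has error at most $\gamma\Delta/(4l)\le\gamma/4$ in operator norm. In particular, the estimated diagonal blocks are positive definite. By Weyl's inequality, each singular value is multiplied by some $1+\theta$ with $|\theta|\le\Delta/(4l)\le1/4$, so its logarithm changes by at most $\Delta/(2l)$. Each log-determinant in (1) therefore changes by at most $\Delta/2$, and (4) follows. ∎

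## B Proofs of results in Section 3.2

**Proof of Lemma 2.** Let $P$ be the path from $i$ to $j$, and let $\pi(k)$ be the node of $P$ closest to $k$. Then

$$\Phi_{ijk}=d(i,j)-2d(\pi(k),j).$$

This proves (a). It also proves (b), once we check that the range of $\pi$ is the set of non-leaf nodes on $P$. A leaf on $P$ is $i$ or $j$, and it cannot equal $\pi(k)$. If a node $w\in P$ has a neighbor off $P$, then $w=\pi(k)$ for any leaf $k$ in that direction. Any other non-leaf $w\in P$ is interior to $P$ and has degree two, so we may take $k=w$. ∎

**Proof of Proposition 3.** We show that the following hold initially and after each iteration, with the created nodes identified with hidden nodes of $\mathbb T$.

**(I)** The nodes of $\mathbb T$ that have not been retired form a subtree $\mathbb T'$. The edges drawn so far are exactly the edges of $\mathbb T$ outside $\mathbb T'$. Every inactive node of $\mathbb T'$ has degree at least three in $\mathbb T'$.

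**(II)** There are offsets $a_i$ such that, for all distinct $i,j\in\Gamma$,

$$\hat d(i,j)=d(i,j)+a_i+a_j+e_{ij},\qquad|a_i|\le\tfrac32\Delta,\quad|e_{ij}|\le\Delta.$$

Initially, take $\mathbb T'=\mathbb T$ and $a_i=0$. Now assume (I), (II) and $|\Gamma|\ge3$.

*Test.* By (II),

$$\hat\Phi_{ijk}=\Phi_{ijk}+a_i-a_j+e_{ik}-e_{jk}.\tag{10}$$

Hence $\hat\Phi_{ijk}-\hat\Phi_{ijk'}$ has error at most $4\Delta$, and $\hat\Phi_{ijk}-\hat d(i,j)$ has error at most $2|a_j|+3\Delta\le6\Delta$. Since $6\Delta<\varepsilon<2\rho_{\min}-6\Delta$, Lemma 2(a) shows that each comparison passes exactly when the true quantity is zero.

*Group.* For a non-leaf node $w$ of $\mathbb T'$, let $F_w$ consist of the leaves adjacent to $w$, together with $w$ if it is active. By Lemma 2(b), the families are the sets $F_w$ of size at least two. Such a family has a parent exactly when $w$ is active, and the parent is then $w$. Otherwise we identify the new node with $w$.

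The iteration thus removes leaves of $\mathbb T'$ and draws their edges. A node that stays inactive loses no neighbor, so (I) is preserved.

*Update.* Let $h$ be new. For distinct $i,j\in\mathcal C(h)$ and any other $k\in\Gamma$, we have $d(i,j)+\Phi_{ijk}=2d(i,h)$. So (II) and (10) give

$$\tfrac12\big(\hat d(i,j)+\hat\Phi_{ijk}\big)=d(i,h)+a_i+\tfrac12(e_{ij}+e_{ik}-e_{jk}).$$

Averaging as in (5), we obtain

$$\hat d(i,h)=d(i,h)+a_i+b_i\qquad\text{with }|b_i|\le\tfrac32\Delta.$$

The offset $a_i$ now cancels in the differences in (6) and (7). Set $a_h=-\operatorname{avg}_{i\in\mathcal C(h)}b_i$, and keep the offsets of the surviving nodes. Every path in $\mathbb T'$ from a leaf $i\in\mathcal C(h)$ passes through $h$, so

$$\hat d(h,v)=d(h,v)+a_h+a_v+\operatorname*{avg}_{i\in\mathcal C(h)}e_{iv},$$

$$\hat d(h,h')=d(h,h')+a_h+a_{h'}+\operatorname*{avg}_{i\in\mathcal C(h),\,j\in\mathcal C(h')}e_{ij}.$$

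Thus (II) is preserved with the same constants.

*Termination.* The second node $w$ of a longest path in $\mathbb T'$ has at most one non-leaf neighbor. It is adjacent to a leaf, and to at least two leaves if it is inactive. Hence $|F_w|\ge2$, and $\mathbb T'$ shrinks in every iteration.

When $|\Gamma|\le2$, the tree $\mathbb T'$ has at most two leaves and hence no inactive node. It is a single node or a single edge, and the final step completes $\mathbb T$. The error bound $4\Delta$ follows from (II). ∎

**Proof of Theorem 1.** Put $\Delta=\min\{\rho_{\min},l\}/13$. By Proposition 1, (4) holds with probability at least $1-\eta$. On that event, Proposition 3 applies. ∎

**Proof of Corollary 1.** Put $x=\rho_{\min}/l$. Hadamard's inequality gives $\det\Sigma_{ii}\le\sigma^{2l}$, and Assumption 2 gives $|\det\Sigma_{ij}|\ge\gamma^l$. So (1) implies $e^x\le\sigma^2/\gamma$. Using (2) and $e^x\ge x^2$, we get

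$$A\ge\frac{l^4\sigma^4}{\gamma^2\rho_{\min}^2}\ge\frac{l^2e^{2x}}{x^2}\ge l^2e^x.$$

By the first inequality, the threshold for $n_2$ in (8) is at most $C_KA\max\{1,x\}^2\log(pl/\eta)$. By the whole chain, both $x$ and $\log l$ are at most $\log A$. ∎

## C Proofs of results in Section 3.3

The description of the spanning tree as a contraction of $\mathbb T$ is due to Choi et al. [2]. We prove it directly for perturbed distances.

**Proof of Proposition 4.** Since $\Delta_{\rm MST}>0$, each node has a unique nearest observed node. Let the *cell* $S_v$ consist of the nodes whose nearest observed node is $v$. If $w$ lies on the path from $a\in S_v$ to $v$, then every observed $x$ satisfies

$$d(w,x)\ge d(a,x)-d(a,w)\ge d(a,v)-d(a,w)=d(w,v).$$

So the cells are connected, and contracting them gives a tree $M$ on $\mathcal V_{\rm obs}$.

Let $(a,b)$ be an edge of $\mathbb T$ with $a\in S_v$, $b\in S_u$ and $u\ne v$. For observed nodes $x$ on the side of $a$ and $y$ on the side of $b$,

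$$d(x,y)-d(v,u)=[d(a,x)-d(a,v)]+[d(b,y)-d(b,u)].$$

Both brackets are nonnegative. If $x\ne v$, then $a$ is internal and the first bracket is at least $\Delta_{\rm MST}>2\Delta$. The same holds for the second bracket if $y\ne u$. Hence $(v,u)$ is the unique lightest pair across this cut under $\hat d$, and it belongs to every minimum spanning tree. It follows that $\hat M=M$.

Form a tree $\mathbb T_v$ from $S_v$ by adding, for each such edge $(a,b)$, a pendant edge $(a,u)$ of length $d(a,u)\ge\rho_{\min}$. The nodes of $S_v$ keep their degrees from $\mathbb T$. The observed nodes of $\mathbb T_v$ are $v$ and its neighbors in $M$, and the distances between them are given by $d$.

If $v$ is internal in $M$, Proposition 3 shows that the call at $v$ returns $\mathbb T_v$. The replacement step then undoes the contraction of $S_v$. If $v$ is a leaf of $M$, then $\mathbb T_v$ has only two observed nodes and hence no hidden node, so there is nothing to undo. ∎

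## D Proofs of results in Section 4

As in [4, 12], we use Fano's inequality with a Gaussian reference distribution.

**Proof of Theorem 3.** Let $\mathbf z_0,\dots,\mathbf z_p$ be independent standard Gaussian vectors in $\mathbb R^l$. Put $\alpha=e^{-r/l}$ and $\theta=e^{-(\rho_{\max}-2r)/l}$. For $J\in\{1,\dots,p-1\}$, let $P_J$ be the law of

$$\mathbf x_i=\alpha\mathbf z_0+\sqrt{1-\alpha^2}\,\mathbf z_i\quad(1\le i<p),\qquad\mathbf x_p=\theta\mathbf x_J+\sqrt{1-\theta^2}\,\mathbf z_p.$$

The tree is a star with hidden center $\mathbf z_0$ and edges of length $r$, together with an edge $(J,p)$ of length $\rho_{\max}-2r\ge r$. These $p-1$ trees are distinct, and all the models lie in the stated class.

Let $Q$ give $\mathbf x_1,\dots,\mathbf x_{p-1}$ the same law, with $\mathbf x_p$ an independent standard Gaussian vector. Then

$$D(P_J\|Q)=-\frac l2\log(1-\theta^2)\le\frac{l}{2(\theta^{-2}-1)}.$$

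For uniform $J$ and the resulting data $\mathbf X$, Fano's inequality gives

$$(1-\eta)\log(p-1)-\log2\le I(J;\mathbf X)\le n\max_JD(P_J\|Q).$$

Rearranging proves the theorem. ∎

## E Discussion of relation (2) in Section 2.3

This appendix is not used in the proofs above. It shows that (2) cannot be dropped from bounds stated in terms of $A$.

Take $l=2$ and the two quartet trees $12|34$ and $13|24$. Let the two coordinates be independent scalar tree models with unit variances, and let $R\ge1$ and $0<t\le1$.

- The first coordinate has correlation $e^{-R}$ on the pendant edges and $e^{-1}$ on the middle edge.
- The second has correlation $e^{-1}$ on the pendant edges and $e^{-t}$ on the middle edge.

Assumptions 1–5 hold with $\sigma=\delta_{\min}=\rho_{\min}=1$, $\gamma=e^{-2R-1}$ and $\rho_{\max}=2R+4$. Thus $A=O(e^{2R})$ and $L_{\rm R}=1$.

Under either tree, the observed first coordinates have pairwise correlations at most $e^{-2R}$. Their divergence from the standard Gaussian is therefore $O(e^{-4R})$. By Pinsker's inequality, the two laws of $n=o(e^{4R})$ samples of these coordinates are at total variation distance $o(1)$.

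For each $n$, the two laws of the second coordinates converge to the same nondegenerate Gaussian as $t\to0$. So for small enough $t$, every decoder errs with probability at least $1/2-o(1)$ on one of the two trees. In particular, $\tilde O(A)$ samples do not suffice.
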